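# NONADAPTIVE LOCAL RATIO AND DATA MIGRATION WITH ARBITRARY LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestre's adaptive local-ratio algorithm approximates data migration with unit-length transfers within $1+\phi$, where $\phi$ is the golden ratio. In every iteration it solves a linear program to choose a weight function, or *model*. We ask whether this adaptivity is necessary, and show that for the worst-case guarantee it is not: one closed-form model is optimal. This gives a purely combinatorial $(1+\phi)$-approximation for unit lengths, which settles an open problem of Mestre. It also gives a combinatorial 5-approximation for nonpreemptive transfers of arbitrary lengths without release times, improving on 5.83. The closed form further yields a strengthening of Queyranne's scheduling inequality. With it we obtain a deterministic LP-based 4.562-approximation for nonpreemptive transfers with arbitrary lengths and release times, and hence for the open shop problem $O\,|\,r_j\,|\sum w_jC_j$. The best previous ratio for both problems was 4.96.

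**Key words.** local-ratio technique, approximation algorithms, data migration, open shop scheduling

**AMS subject classifications.** 68W25, 90B35, 90C27

## 1. Introduction.

A local-ratio algorithm [1, 2] writes its input weights as a nonnegative combination of simpler weight functions, called models, and builds a solution that is good for all of them at once. Its guarantee is that of the worst model it uses. Traditionally the models follow a fixed formula. Mestre [9] proposed to compute the best model for each iteration instead. For data migration this lowered the ratio from 3 to $1+\phi\approx2.618$, at the price of solving one linear program (LP) per iteration.

The analysis in [9] works with the dual of that LP, and proves that good models exist without exhibiting them. It therefore does not say where the gain comes from. Must the model adapt to the whole configuration that the algorithm sees, or was the earlier formula simply the wrong one?

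We show that it was the wrong formula. The right one is a power law, and knowing it has a second use. Its certificate of optimality is explicit, so it can be combined with lower bounds from other time scales. This lets us improve the best known approximation for transfers of arbitrary lengths.

### 1.1. Our results.

In the *data migration* problem, the vertices of a multigraph are disks and the edges are transfers. A transfer occupies both of its disks for its whole length, without interruption, and each disk handles one transfer at a time. A disk finishes when its last transfer does. We want to minimize the weighted sum of the finishing times of the disks.

For unit lengths and simple graphs, an iteration of the algorithm in [9] looks at $\Delta$ disks with a common neighbor. Our model gives a disk of degree $d$ the weight
$$\left(1-\phi\, d/\Delta\right)^{-1/\phi^2},$$
whatever the other degrees are. The weight is read as infinite when $d\ge\Delta/\phi$, in which case the model is supported on that disk alone. This model has local ratio $1+\phi$, so no LP is needed. Changing the two constants gives a combinatorial 5-approximation for arbitrary lengths (Theorem 3.4). Neither result allows release times. In both cases, adaptive models cannot improve the worst-case ratio between the upper and lower bounds used in the analysis (Lemma 3.5).

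We then go below 5. The fractional local-ratio algorithm of [9] rests on a relaxation that couples the degree of a disk with the times of its transfers. We round this relaxation for arbitrary lengths by running a greedy schedule *backward* from the due dates $\alpha C_v$. Here $C_v$ is the fractional finishing time of disk $v$, and
$$\alpha=\frac{5+\sqrt{17}}2\approx4.5616 .$$
Every disk meets its due date by construction. The work lies in showing that the schedule never runs past time zero. The result is a deterministic 4.562-approximation that also allows release times (Theorem 4.2). Since the guarantee holds for each disk separately, it applies to $\ell_p$-norms of the finishing times as well.

### 1.2. Related work on data migration.

For unit lengths, Kim [8] gave an LP-based 3-approximation, and Gandhi and Mestre [5] gave a combinatorial one. Mestre [9] obtained $1+\phi$ with linear programming and 2.802 without it, and asked for a purely combinatorial algorithm with ratio $1+\phi$ or better. Rohwedder and Schnaars [12] recently reached 2.617 by combining his algorithm with iterated LP rounding. For unit lengths, our improvement concerns combinatorial algorithms only.

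For arbitrary lengths, Kim [8] gave a 9-approximation. Open shop is the special case in which the graph is bipartite and one side has zero weights. For that case Queyranne and Sviridenko [11] obtained 5.83. Gandhi, Halldórsson, Kortsarz, and Shachnai [4] obtained 4.96 for both problems by LP rounding, and [12] still reports this ratio for arbitrary lengths. The best combinatorial ratio we know of is 5.83 [5].

The algorithms in [4, 5] make each transfer wait for a prescribed amount of idle time, following Halldórsson, Kortsarz, and Shachnai [7]. We borrow their accounting by idle time, and a bound of the same type as our Lemma 2.4 underlies [5]. We do not prescribe the waits, however. Our scheduling routine is ordinary list scheduling [3], run in reversed time.

## 2. Algorithmic framework.

The input is a multigraph $G=(V,E)$ without loops or isolated vertices, with weights $w:V\to\mathbb R_{\ge0}$ and positive integer lengths $p_e$. Let $E(u)$ be the set of edges at $u$. Write $p(F)=\sum_{e\in F}p_e$ and $d_u=p(E(u))$, and let $p(u,v)$ be the total length of the edges joining $u$ and $v$. We also write $x_+=\max\{x,0\}$.

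A schedule gives each edge a start time $s_e\ge0$, so that edges with a common endpoint occupy disjoint intervals $(s_e,s_e+p_e]$. Its cost is $\sum_v w(v)f_v$, where $f_v=\max_{e\in E(v)}(s_e+p_e)$. Release times appear only in section 4.

As in [5, 9], our combinatorial algorithms first label the vertices and then schedule the edges. The labeling stage has a parameter $q\in(0,1)$. Throughout the paper,
$$\kappa=\frac1{1+q},\qquad\text{so that}\qquad q\kappa=1-\kappa .$$
Let $\mathrm{UN}(u)$ denote the set of unlabeled neighbors of $u$.

**Algorithm 1.** LABEL$(q)$. Repeat until every vertex is labeled:

1. Choose $u$ maximizing $\Delta=\sum_{v\in \mathrm{UN}(u)}p(u,v)$.
2. If some $v\in\mathrm{UN}(u)$ has $d_v\ge\kappa\Delta$, let $\hat w$ be the indicator function of one such $v$. Otherwise let $\hat w$ vanish outside $\mathrm{UN}(u)$, and set
$$\hat w(v)=p(u,v)\left(1-\frac{d_v}{\kappa\Delta}\right)^{q-1}\qquad\text{for } v\in\mathrm{UN}(u).\tag{2.1}$$
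3. Subtract from $w$ the largest multiple of $\hat w$ that keeps $w$ nonnegative.
4. Set $\ell_v\leftarrow\Delta$ for every $v\in\mathrm{UN}(u)$ with $w(v)=0$.

Each iteration labels at least one vertex, and $\Delta$ never increases. Hence $\ell_v\le\Delta$ for every $v$ in the support of the current model.

LEMMA 2.1. *Every nonempty set $F\subseteq E(u)$ contains an edge $(u,v)$ with $\ell_v\ge p(F)$.*

*Proof.* Consider the endpoints other than $u$ of the edges in $F$, and the first iteration that labels one of them. All of them are unlabeled when this iteration begins, so its value of $\Delta$ is at least $p(F)$. ∎

For unit lengths we keep the scheduling stage of [5, 9]. It sorts the edges $(u,v)$ lexicographically by $(\min\{\ell_u,\ell_v\},\max\{\ell_u,\ell_v\})$ and gives each in turn the earliest available slot.

LEMMA 2.2 (see [5, 9]). *For unit lengths, this schedule has $f_v\le\ell_v+d_v-1$ for all $v$.*

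*Proof.* Let $e=(u,v)$. Every edge $(u,x)$ that precedes $e$ has $\ell_x\le\ell_v$. By Lemma 2.1, applied to these edges together with $e$, there are at most $\ell_v-1$ of them. At most $d_v-1$ edges at $v$ precede $e$. ∎

For arbitrary lengths the scheduling stage takes a due date $R_v>0$ for each vertex. Order the vertices by nondecreasing due date, breaking ties arbitrarily. The *owner* of an edge is its earlier endpoint in this order, and $R_e$ is the due date of the owner. A vertex is *busy* at time $t$ if $t\in(s_e,s_e+p_e]$ for some incident edge $e$ that has been placed.

**Algorithm 2.** BACKWARD$(R)$. Set $t\leftarrow\max_eR_e$, and repeat until every edge is placed:

1. While some unplaced edge $e$ has $R_e\ge t$ and neither endpoint busy at $t$, place it at $s_e\leftarrow t-p_e$.
2. Decrease $t$ to the largest smaller number that is a due date or the start time of a placed edge.

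The algorithm visits $O(|E|)$ values of $t$. Adjacent edges get disjoint intervals, and $f_v\le R_v$ for all $v$. Since nothing changes between consecutive values of $t$, every edge $e$ has the following property:
$$\text{at each time in }(s_e,R_e]\text{, some endpoint of $e$ is busy.}\tag{2.2}$$
The danger is that some start times may be negative.

To rule this out, let $P_u(t)$ be the total busy time of $u$ in $(-\infty,t]$, and let $I_u(t)=t-P_u(t)$. The function $I_u$ is constant while $u$ is busy and grows at rate 1 otherwise. The *level* of an edge $e\in E(u)$ at $u$ is $\lambda_u(e)=I_u(s_e)$. Define
$$F_u(J)=\{e\in E(u):\lambda_u(e)<J\},\qquad M_u(J)=p(F_u(J)).$$

For $\mu>0$, call $u$ *$\mu$-slack* if $M_u(J)<\mu J$ for all $J>0$. The function $M_u$ is nondecreasing and bounded by $d_u$. So if $u$ is not $\mu$-slack, there is a largest $J>0$ with $M_u(J)\ge\mu J$, and it satisfies $M_u(J)=\mu J$. We call it the *critical level*.

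LEMMA 2.3. *Let $e=(u,v)$ be owned by $v$.*

(i) *If $e\in F_u(J)$ and $J'\ge J+d_v$, then $R_v<J'+M_u(J')$.*

(ii) *If $u$ is $\mu$-slack, then $s_e\ge\lambda_v(e)\ge R_v/(1+\mu)-d_v$.*

*Proof.* If $I_u(t)<J'$, then every edge at $u$ that starts before $t$ lies in $F_u(J')$. Thus
$$I_u(t)<J'\quad\Longrightarrow\quad t=I_u(t)+P_u(t)<J'+M_u(J').\tag{2.3}$$
By (2.2), $u$ is idle for at most $d_v$ time in $(s_e,R_v]$. So $I_u(R_v)\le\lambda_u(e)+d_v$, and (2.3) gives (i).

For (ii), note that $I_u(R_v)\ge R_v/(1+\mu)$. Otherwise (2.3), with $J'=R_v/(1+\mu)$, would give $R_v<(1+\mu)J'=R_v$. By (2.2) we also have
$$R_v-s_e\le P_u(R_v)+d_v-P_v(s_e).$$
Rearranging gives $\lambda_v(e)=s_e-P_v(s_e)\ge I_u(R_v)-d_v$. ∎

LEMMA 2.4. *If $R_v=\frac53\max\{\ell_v,d_v\}+\frac52d_v$ for all $v$, then* BACKWARD *starts every edge at time $\frac23$ or later.*

*Proof.* We show that all vertices are $\frac32$-slack, going from the last vertex in the order to the first. Suppose that this holds for all vertices after $u$. By Lemma 2.3(ii), every edge owned by $u$ has
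$$s_e\ge\lambda_u(e)\ge\tfrac25R_u-d_u\ge\tfrac23d_u.\tag{2.4}$$
Suppose that $u$ has a critical level $J$. Then $J=\frac23M_u(J)\le\frac23d_u$, so $u$ owns no edge of $F_u(J)$. For each $(u,v)\in F_u(J)$, Lemma 2.3(i) and the maximality of $J$ give $R_v<\frac52(J+d_v)$. Hence $\ell_v<\frac32J=p(F_u(J))$ for all these edges, contradicting Lemma 2.1. This completes the induction, and (2.4) proves the claim. ∎

We shift this schedule $\frac23$ units earlier. Both scheduling stages then guarantee
$$f_v\le a\max\{\ell_v,d_v\}+b\,d_v-\tfrac23,\tag{2.5}$$
with $a=b=1$ for unit lengths and $(a,b)=(\frac53,\frac52)$ for arbitrary lengths.

## 3. A fixed model.

We compare our schedules with a continuous-time version of the relaxation (LP4) of [9].

DEFINITION 3.1. *A* fractional schedule *consists of numbers $C_v$ for $v\in V$, and nonnegative random variables $T_e$ with densities $g_e$ for $e\in E$, such that*
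$$\sum_{e\in E(u)}p_e\,g_e(t)\le1\qquad\text{for all $u$ and $t$},\tag{3.1}$$
$$\mathbb E\max\{d_v,T_e\}\le C_v\qquad\text{for all $v$ and $e\in E(v)$}.\tag{3.2}$$

Any schedule gives a fractional one with $C_v=f_v$, by taking $T_e$ uniform on the interval of $e$. Constraint (3.2) can be rewritten as $\mathbb E(T_e-d_v)_+\le C_v-d_v$. It implies $d_v\le C_v$ and $\mathbb E\,T_e\le C_v$.

The model (2.1) is certified by the following function, which acts as a price on time:
$$\zeta(t)=\begin{cases}\kappa+(1-\kappa)\left(1-\dfrac t\kappa\right)^q&\text{if }0\le t\le\kappa,\\[2mm] \kappa-\kappa\left(\dfrac{t-\kappa}{1-\kappa}\right)^q&\text{if }\kappa\le t\le1,\\[2mm] 1-t&\text{otherwise.}\end{cases}$$
It is continuous and decreasing, with $\zeta(0)=1$, $\zeta(\kappa)=\kappa$, and $\zeta(1)=0$. The two power terms both integrate to $\kappa(1-\kappa)/(1+q)$, so $\int_0^1\zeta=\kappa$.

LEMMA 3.2. *For $0\le d<\kappa$ and all real $t$,*
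$$\zeta(t)\ge\kappa+\left(1-\frac d\kappa\right)^{q-1}\Big(q(\kappa-d)-(t-d)_+\Big).\tag{3.3}$$
*Moreover, $\zeta(t)\ge1-t$ for all $t$.*

*Proof.* Put $y=1-d/\kappa$. Since $q(\kappa-d)=(1-\kappa)y$, the right-hand side of (3.3) equals $\zeta(d)-y^{q-1}(t-d)_+$. For $t\le d$ the claim follows from monotonicity.

For $t\ge d$ the right-hand side is the line through $(d,\zeta(d))$ with slope $-y^{q-1}$. At the point $d+y=\kappa+(1-\kappa)y$, both this line and $\zeta$ have value $\kappa-\kappa y^q$ and slope $-y^{q-1}$. The function $\zeta$ is convex on $[\kappa,\infty)$, because it is convex on $[\kappa,1]$ and its left derivative at 1 is $-1$. So the line lies below $\zeta$ on $[\kappa,\infty)$. On $[d,\kappa]$ the function $\zeta$ is concave, and it is at least the line at both ends. This proves (3.3).

Taking $d=0$ gives $\zeta(t)\ge1-t$ for $t\ge0$. For $t<0$ equality holds. ∎

LEMMA 3.3. *For every fractional schedule, the model* (2.1) *satisfies*
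$$\sum_v\hat w(v)\big((1-\kappa)\Delta+(1-q)d_v\big)\le\sum_v\hat w(v)\,C_v .$$

*Proof.* Rescale time so that $\Delta=1$. Let $F$ be the set of edges between $u$ and $\mathrm{UN}(u)$, so $p(F)=1$. The function $\zeta$ is nonnegative on $[0,1]$ and negative afterward. Hence (3.1) gives
$$\sum_{e\in F}p_e\,\mathbb E\,\zeta(T_e)\le\int_0^1\zeta=\kappa .$$
By (3.3) and (3.2), the same sum is at least
$$\kappa+\sum_v\hat w(v)\big(q(\kappa-d_v)-(C_v-d_v)\big).$$
Comparing the two bounds and using $q\kappa=1-\kappa$ proves the lemma. ∎

Given $a,b>0$, there are unique $q\in(0,1)$ and $\rho>0$ with
$$a=\rho(1-\kappa),\qquad b=\rho(1-q).\tag{3.4}$$
For $a=b=1$ they are $q=1/\phi$ and $\rho=1+\phi$. For $(a,b)=(\frac53,\frac52)$ they are $q=\frac12$ and $\rho=5$.

THEOREM 3.4. *Data migration without release times has purely combinatorial polynomial-time approximation algorithms with ratio $1+\phi$ for unit lengths and ratio $5$ for arbitrary lengths.*

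*Proof.* Run LABEL with $q$ given by (3.4), followed by the appropriate scheduling stage. Let $C_v$ be the finishing times in an optimal schedule. The input weights are a nonnegative combination of the models, so it suffices to show that $\sum_v\hat w(v)f_v\le\rho\sum_v\hat w(v)C_v$ for each model.

If $\hat w$ is the indicator of $v$, then $\ell_v\le\Delta\le d_v/\kappa$. By (2.5),
$$f_v\le(a/\kappa+b)\,d_v=\rho\, d_v\le\rho\, C_v .$$
Otherwise, every $v$ in the support has $f_v\le U_v-\frac23$, where $U_v=a\Delta+bd_v$. Lemma 3.3 gives $\sum_v\hat w(v)U_v\le\rho\sum_v\hat w(v)C_v$, as required.

The spare $\frac23$ lets us avoid irrational numbers. Round each weight in (2.1) upward to a multiple of $1/(10\Delta)$, with error at most $1/(5\Delta)$. The weights are at least 1, so each grows by a factor of at most $1+1/(5\Delta)$. In both settings $U_v\le(a+b\kappa)\Delta\le\frac{10}3\Delta$, and therefore
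$$\left(1+\tfrac1{5\Delta}\right)\left(U_v-\tfrac23\right)\le U_v .$$
So the rounded model has the same guarantee. After scaling the models to integers, each of the at most $|V|$ iterations multiplies the common denominator of the residual weights by one model weight. All numbers therefore have polynomial size. ∎

In [9], a model on $\Delta$ neighbors joined to $u$ by unit edges is judged against the lower bound
$$\mathrm{LB}(d,\hat w)=\min_\sigma\sum_{i=1}^\Delta\hat w_i\max\{d_i,\sigma(i)\},$$
where $\sigma$ ranges over permutations. The next lemma shows that no choice of models beats $\rho$ in the worst case. Its proof is the construction of [9, Lemma 4.4] with different slopes.

LEMMA 3.5. *Let $a,b,q,\rho$ satisfy* (3.4)*, and let $d_i=\lceil\kappa i\rceil$ for $1\le i\le\Delta$. Then every $\hat w\ge0$ has*
$$\mathrm{LB}(d,\hat w)\le\left(\frac1\rho+\frac2{a\Delta}\right)\sum_i\hat w_i\,(a\Delta+bd_i).$$

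*Proof.* Draw $X$ uniformly from $(i-1,i)$. Send item $i$ to slot $\lceil\kappa X\rceil$ with probability $\kappa$, and to slot $\lceil\Delta-(1-\kappa)X\rceil$ otherwise. Before rounding up, the items together have density 1 on $(0,\Delta)$. The assignment probabilities are thus doubly stochastic, so they are the marginals of a random permutation $\sigma$.

The first slot is at most $d_i$ and the second is at least $d_i$. Using $2\kappa-1=(1-q)\kappa$, we get
$$\begin{aligned}\mathbb E\max\{d_i,\sigma(i)\}&\le\kappa(\kappa i+1)+(1-\kappa)\big(\Delta-(1-\kappa)i+2\big)\\&\le(1-\kappa)\Delta+(1-q)d_i+2\\&=(a\Delta+bd_i)/\rho+2 .\end{aligned}$$
Multiply by $\hat w_i$ and sum over $i$. ∎

Retuning Lemma 2.4 does not help either. Its proof, with $\mu=b-1$, gives a feasible schedule for any $a,b>1$ with $1/a+1/b=1$. For such pairs, (3.4) yields $\rho=1+1/q+1/(1-q)\ge5$.

## 4. An LP rounding algorithm.

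The ratio 5 comes from examining one level of one vertex at a time. A fractional schedule cannot be extremal at all levels of a vertex at once, and this leads to a better bound. Recall that $\alpha=(5+\sqrt{17})/2$.

THEOREM 4.1. *Given a fractional schedule, run* BACKWARD *with $R_v=\alpha C_v$. Then every edge $(u,v)$ is processed between the times $\min\{C_u,C_v\}$ and $\alpha\min\{C_u,C_v\}$.*

We prove this in the next section. First we derive the approximation algorithm. Each edge may now have an integer release time $r_e\ge0$, and schedules must satisfy $s_e\ge r_e$.

THEOREM 4.2. *Nonpreemptive data migration with arbitrary lengths and release times has a deterministic polynomial-time $4.562$-approximation algorithm. So does $O\,|\,r_j\,|\sum w_jC_j$.*

*Proof.* We discretize time geometrically, as in [6]. Fix a rational $\eta>0$. Let $t_0=0$ and $t_i=(1+\eta)^{i-1}$ for $i\ge1$, stopping once $t_i\ge\max_er_e+p(E)$. Some optimal schedule finishes by this time. Minimize $\sum_vw(v)C_v$ over $z\ge0$ and $C$, subject to
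$$\begin{aligned}\sum_i z_{e,i}&=1&&\forall\,e,\\ \sum_{e\in E(u)}p_e\,z_{e,i}&\le t_i-t_{i-1}&&\forall\,u,\ i,\\ \sum_i\max\{d_v,t_i\}\,z_{e,i}&\le C_v&&\forall\,v,\ e\in E(v),\\ r_e&\le C_v&&\forall\,v,\ e\in E(v).\end{aligned}$$
This program has polynomial size.

Take an optimal schedule as above, with finishing times $f_v\ge1$. Let $z_{e,i}$ be the fraction of $e$ that it processes in $(t_{i-1},t_i]$. If $z_{e,i}>0$, then $t_i\le(1+\eta)f_v$ for both endpoints $v$ of $e$. Hence $C_v=(1+\eta)f_v$ is feasible, and the LP value is at most $1+\eta$ times the optimum.

Conversely, any LP solution gives a fractional schedule: let $T_e$ be uniform on $(t_{i-1},t_i]$ with probability $z_{e,i}$. By Theorem 4.1, BACKWARD then respects all release times and finishes each $v$ by $\alpha C_v$. We may replace $\alpha$ by a slightly larger rational, since this amounts to scaling up $C$. As $\alpha<4.5616$, a small enough $\eta$ gives the ratio 4.562.

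For open shop, use the reduction of [4]. The vertices are the jobs and the machines, the edges are the operations, and machines have weight zero. Each operation inherits the release time of its job. ∎

The rounding never looks at the weights. It therefore gives the same ratio for any monotone norm of the finishing times that can be minimized to arbitrary accuracy over the above polyhedron in polynomial time. This includes the $\ell_p$-norms.

## 5. Combining the levels.

Fix a fractional schedule and a vertex $u$. For an edge $e=(u,v)$ write $d_e=d_v$ and $C_e=C_v$, and define the *key* of $e$ as
$$k_e=d_e+(C_e-d_e)/q .$$
The following lemma, without its last term and with $c=\max_{e\in F}C_e$, is a form of Queyranne's inequality [10]. The last term is what the closed form of $\zeta$ provides.

LEMMA 5.1. *Let $F\subseteq E(u)$ be nonempty, $L=p(F)$, and $c=\max_{e\in F}k_e$. Choose $\theta_e\in[0,p_e]$ for $e\in E(u)\setminus F$, and let $x=L+\sum_e\theta_e$. Then*
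$$cL+\sum_e\theta_eC_e\ \ge\ \frac{x^2}2+\left(\kappa-\frac12\right)L^2 .$$

*Proof.* Let $\tau(t)=\kappa+(t-c)/L$ and $\beta(t)=L\big(\zeta(\tau(t))-1+\tau(t)\big)$. By Lemma 3.2, $\beta\ge0$. Direct calculation gives
$$\int_{\mathbb R}\beta=\left(\kappa-\tfrac12\right)L^2,\qquad t-\beta(t)=c+(1-\kappa)L-L\,\zeta(\tau(t)).$$

Let $e\in F$ and $d=\tau(d_e)$. Since $d_e\le k_e\le c$, we have $d\le\kappa$ and $\mathbb E(\tau(T_e)-d)_+\le q(\kappa-d)$. We claim that $\mathbb E\,\zeta(\tau(T_e))\ge\kappa$.

- If $0\le d<\kappa$, this follows from (3.3).
- If $d=\kappa$, then $\tau(T_e)\le\kappa$ almost surely, and $\zeta$ is decreasing.
- If $d<0$, then $\zeta(t)\ge1-t$ gives the lower bound $1-d-q(\kappa-d)=\kappa-(1-q)d\ge\kappa$.

Thus $\mathbb E[T_e-\beta(T_e)]\le c-(2\kappa-1)L$ for $e\in F$. For every other edge at $u$, this expectation is at most $C_e$.

Now let $g=\sum_{e\in F}p_eg_e+\sum_{e\notin F}\theta_eg_e$. By (3.1) we have $0\le g\le1$. Also, $g$ is supported on $[0,\infty)$ and has integral $x$. Therefore
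$$\frac{x^2}2-\left(\kappa-\frac12\right)L^2\le\int(t-\beta(t))\,g(t)\,dt\le cL-(2\kappa-1)L^2+\sum_e\theta_eC_e .$$
Rearranging proves the lemma. ∎

From now on let $\mu=(1+\sqrt{17})/4\approx1.2808$ and $q=\mu/2$. Since $2\mu^2=\mu+2$, we have
$$\alpha=2\mu+2,\qquad \mu-\frac1\mu=\frac12,\qquad \kappa=\frac1{\mu^2},\qquad \alpha(1-q)=\mu^2.\tag{5.1}$$

LEMMA 5.2. *Run* BACKWARD *with $R_v=\alpha C_v$. If every edge $e$ owned by $u$ has $\lambda_u(e)\ge d_u$, then $u$ is $\mu$-slack.*

*Proof.* Suppose not. Write $F=F_u$ and $M=M_u$, and rescale time so that the critical level is 1. Then
$$M(1)=\mu,\qquad M(J)<\mu J\quad\text{for }J>1.\tag{5.2}$$
We will construct levels $J_j\to\infty$ with $J_j\le M(J_j)$, which is impossible because $M\le d_u$. The idea is that a large load below one level must contain an edge with a late due date, by Lemma 5.1. That edge in turn forces a large load below a higher level, by Lemma 2.3(i).

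*The sequence.* Put $x_0=0$, $J_1=1$, and $x_1=\mu$. Let $c_1$ be the largest key in $F(1)$, attained by an edge with $C_e=C$ and $d_e=d$. Put
$$J_2=1+d,\qquad x_2=\alpha C-J_2 .$$
For $j\ge2$, put
$$c_j=\max_{e\in F(J_j)}C_e,\qquad J_{j+1}=J_j+c_j,\qquad x_{j+1}=\alpha c_j-J_{j+1}.$$
Finally, define
$$m_j=x_j-x_{j-1},\qquad \delta_j=c_j-\frac{J_j}\mu,\qquad Q_j=\sum_{i\le j}m_ic_i-\frac{x_j^2}2-\left(\kappa-\frac12\right)\mu^2 .$$
We prove by induction that, for all $j\ge1$,
$$J_j\le x_j\le M(J_j),\qquad m_j>0,\qquad Q_j\le m_j\delta_j.\tag{5.3}$$
The first condition makes $F(J_j)$ nonempty, so the sequence is well defined. For $j=1$, (5.3) holds because $Q_1=\mu c_1-\kappa\mu^2=\mu\delta_1$.

*Consequences of the hypothesis.* Assume (5.3) for all indices up to $j$. Start with all of $F(1)$, which has length $x_1$. For $i=2,\dots,j$, select a further length $m_i$ from $F(J_i)$, taking fractions of edges if necessary. This is possible because $x_i\le M(J_i)$. Lemma 5.1, applied to this selection, gives $Q_j\ge0$. By (5.3), it follows that
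$$\delta_j\ge0.\tag{5.4}$$

Next, $J_j\le M(J_j)\le d_u$, so $u$ owns no edge of $F(J_j)$. Apply Lemma 2.3(i) to the edge defining $c_j$, recalling that $d_e\le C_e$. Together with (5.2), this gives
$$x_{j+1}<M(J_{j+1})<\mu J_{j+1}.\tag{5.5}$$

Once $c_{j+1}$ is defined, we also have the identity
$$Q_{j+1}=Q_j+m_{j+1}(\delta_{j+1}-h),\qquad\text{where}\quad h=\frac{x_j+x_{j+1}}2-\frac{J_{j+1}}\mu .$$
To complete the induction it is therefore enough to show that
$$x_{j+1}\ge J_{j+1},\qquad m_{j+1}>0,\qquad m_{j+1}\,h\ge m_j\delta_j.\tag{5.6}$$
Write $\delta=\delta_j$. The calculations below use (5.1).

*The case $j=1$.* We have $C=qc_1+(1-q)d$ and $0<d\le c_1=1/\mu+\delta$. Hence
$$x_2-J_2=\alpha qc_1-(2-\mu^2)d-2\ge2\mu c_1-2=2\mu\delta\ge0,$$
and
$$m_2=\frac\mu2(\alpha\delta+d)>0,\qquad h=\frac12+\frac{\mu\alpha\delta}4-\left(\frac1\mu-\frac\mu4\right)d .$$
By (5.5), $m_2<\mu d$. So $\alpha\delta<d\le1/\mu+\delta$, which also shows that $\delta<\frac14$.

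It remains to check that $m_2h\ge\mu\delta$. For fixed $\delta$, the product $m_2h$ is a concave quadratic in $d$, so it suffices to check the two ends of the range.

At $d=\alpha\delta$, we have $m_2=\mu\alpha\delta$ and $h=\frac12-\frac{\mu\delta}2>\frac13$. Thus $m_2h\ge\mu\delta$.

At $d=1/\mu+\delta$, we have $m_2=\frac12+(2\mu+1)\delta$ and $h=\frac34-\frac1{\mu^2}+\delta>\frac18+\delta$. Thus
$$m_2h\ge\left(\tfrac12+3\delta\right)\left(\tfrac18+\delta\right)=\tfrac1{16}+\tfrac78\delta+3\delta^2\ge\left(\tfrac78+\tfrac{\sqrt3}2\right)\delta\ge\mu\delta .$$

*The case $j\ge2$.* Write $J=J_j$ and $y=x_j-J$. By (5.2) and (5.3), $0\le y\le(\mu-1)J$. Substituting $c_j=J/\mu+\delta$ gives
$$x_{j+1}-J_{j+1}=2\mu\delta\ge0,\qquad h=\delta+\frac y2,$$
and
$$m_{j+1}=\frac J\mu-y+(2\mu+1)\delta\ge\frac J2+2\delta>0 .$$
By construction,
$$J_j-J_{j-1}\le\frac{x_j+J_j}\alpha\le\frac J2 .$$
Here the first step is an equality for $j>2$, and it reads $d\le C$ for $j=2$. Since $x_{j-1}\ge J_{j-1}$, we get $m_j\le J/2+y$. Therefore
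$$m_{j+1}\,h\ge\left(\frac J2+2\delta\right)\left(\delta+\frac y2\right)\ge\left(\frac J2+y\right)\delta\ge m_j\delta .$$

This proves (5.6), and hence (5.3), for all $j$. By (5.4), $J_{j+1}\ge(1+1/\mu)J_j$ for $j\ge2$. So $J_j\to\infty$, which is the desired contradiction. ∎

*Proof of Theorem 4.1.* We go through the vertices from last to first. Suppose that all vertices after $u$ are $\mu$-slack. Since $\alpha=2(1+\mu)$, Lemma 2.3(ii) shows that every edge owned by $u$ has
$$s_e\ge\lambda_u(e)\ge2C_u-d_u\ge C_u\ge d_u .$$
By Lemma 5.2, $u$ is $\mu$-slack as well. So every edge starts no earlier than $C_u$, where $u$ is its owner, and by construction it ends by $\alpha C_u$. The owner is an endpoint with the smaller value of $C$. ∎

## 6. Concluding remarks.

Adaptive models can have a smaller local ratio than (2.1) on particular degree sequences. Lemma 3.5 says only that this advantage disappears in the worst case. It also concerns only the stated upper and lower bounds, so it leaves room for combinatorial algorithms with ratios below $1+\phi$ and 5.

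We do not claim that the constant in Theorem 4.1 is tight. The proof uses the extra term of Lemma 5.1 only at the first level of the sequence, and a finer argument may do better. Two questions remain open: what is the smallest factor for which BACKWARD always succeeds, and can that factor be reached without solving a linear program?
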